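\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]

\title{\bf A Short Proof of Consistency for Dirichlet Depths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Dirichlet depth of Qi, Chen and Wu ranks the realizations of a temporal point process from the center outward. Their main theorem says that the sample depth converges uniformly with probability one, and that its trimmed regions converge as well. We give a short proof. One application of the arithmetic--geometric mean inequality bounds the error of the conditional depth by an expression in the mean inter-event times alone, and the theorem then follows from the strong law of large numbers. The argument needs no compactness and no separate treatment of the boundary. The same bound yields a rate of convergence, and shows that consistency holds without any of the three original assumptions.
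\end{abstract}

\noindent{\it Keywords:} Point process, Dirichlet depth, Uniform consistency, Trimmed region, Arithmetic--geometric mean inequality

\section{Introduction}

A statistical depth measures how central an observation is in its distribution. The idea goes back to \citet{Tukey75}, and axioms for multivariate data were given by \citet{Zuo2000a}. Because a depth is computed from data, one needs to know that its sample version is close to the population version at all points simultaneously. For the halfspace depth, limit theory of this kind was developed by \citet{Nolan92} and \citet{Masse04}. For general depths, \citet{Zuo2000b} and \citet{Dyckerhoff16} related convergence of the depth to convergence of its trimmed regions.

For point processes, \citet{Liu2017} multiplied a weight on the number of events by a conditional depth of the event times. \citet{Qi19} took the conditional depth to be a weighted geometric mean of normalized inter-event times, called it the Dirichlet depth, and established its uniform consistency in their Theorem 3.1. Related depths were later introduced by \citet{Zhou22} and \citet{Shen25}.

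Our goal is to prove that theorem as simply as possible. Pointwise convergence is immediate, so the issue is uniformity. The exponents of the geometric mean are themselves estimated, and the resulting error in the logarithm of the depth is unbounded near the boundary, where events coincide. There are three general ways to proceed: (1) treat a neighborhood of the boundary separately; (2) check joint continuity in the realization and the parameters up to the boundary, and appeal to uniform continuity on a compact set (\citet{Zhou22} use uniform continuity for their depth); or (3) adapt a theorem that upgrades pointwise to uniform convergence, such as Theorem 4.8 of \citet{Dyckerhoff16}. The proof of \citet{Qi19} is in a supplement that we have not been able to consult, so our comparison is with these methods. We replace all three by one explicit inequality, Lemma \ref{lem}, whose right side does not involve the realization. The deduction for trimmed regions is that of \citet[Theorem 4.1]{Zuo2000b}, and we include it in full.

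Sec.~\ref{sec:methods} recalls the definitions and states the inequality. Sec.~\ref{sec:asymptotic} states the theorem and two extensions, and Sec.~\ref{sec:summary} concludes. Proofs are in the Supplementary Materials at the end of the paper. {\bf Parts A and B contain the entire proof of the theorem}; Part C concerns only the extensions.

\section{Methods}
\label{sec:methods}

We first write the depth in terms of inter-event times, and then describe how it changes when their means are perturbed.

\subsection{Notation and Depth Definition}

Fix $T_1<T_2$ and $r>0$. The realizations with $k$ events form the set
\[
S_k=\{(s_1,\dots,s_k): T_1\le s_1\le\dots\le s_k\le T_2\},
\]
and $S=\bigcup_{k\ge0}S_k$. For $s\in S_k$ put $|s|=k$, $s_0=T_1$ and $s_{k+1}=T_2$. The normalized inter-event times (IETs)
\[
x_i(s)=\frac{s_i-s_{i-1}}{T_2-T_1},\qquad i=1,\dots,k+1,
\]
form a probability vector $x(s)$.

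Let $X,X_1,X_2,\dots$ be independent realizations with law $P$ on $S$, and let $N_{n,k}$ be the number of $j\le n$ with $|X_j|=k$. The count probabilities, weights and mean IETs, with their estimates, are
\begin{align*}
p(k)&=P(|X|=k), & w(k)&=\frac{p(k)}{\max_l p(l)}, & a_k&=\mathbb E\big[x(X)\,\big|\,|X|=k\big],\\
p_n(k)&=\frac{N_{n,k}}{n}, & w_n(k)&=\frac{p_n(k)}{\max_l p_n(l)}, & b_{n,k}&=\frac1{N_{n,k}}\sum_{j\le n:\,|X_j|=k}x(X_j).
\end{align*}
For $k=0$ there is a single IET, and we always take $a_0=b_{n,0}=(1)$. Given a probability vector $a$, write
\[
F_a(x)=\prod_{i:\,a_i>0}\Big(\frac{x_i}{a_i}\Big)^{a_i}.
\]

\begin{defn}[\citealp{Qi19}]
For $s\in S_k$, the depth and the sample depth are
\[
D(s)=w(k)^r\,F_{a_k}(x(s)),\qquad D_n(s)=w_n(k)^r\,F_{b_{n,k}}(x(s)).
\]
\end{defn}

The factors $F_{a_k}$ and $F_{b_{n,k}}$ are the conditional Dirichlet depths in Equations (2.4) and (2.5) of that paper. Indeed, by linearity, the entries of $a_k$ and $b_{n,k}$ are the normalized differences of consecutive mean event times. If $a_k$ or $b_{n,k}$ is undefined, its weight is zero, and we set the corresponding conditional depth to zero.

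\subsection{Properties}

The one inequality we use is the weighted arithmetic--geometric mean (AM--GM) inequality: if $y_j,\lambda_j\ge0$ and $\sum_j\lambda_j=1$, then $\prod_j y_j^{\lambda_j}\le\sum_j\lambda_jy_j$, where $0^0=1$. It gives at once the known bound (compare \citealp[Appendix A]{Shen25})
\begin{equation}\label{eq:one}
0\le F_a(x)\le\sum_i x_i\le1
\end{equation}
whenever $x_i\ge0$ and $\sum_ix_i\le1$. With a different choice of weights, it compares two depths.

\begin{lem}\label{lem}
Let $a,b\in\mathbb R^m$ be probability vectors with positive entries. If $x_i\ge0$ and $\sum_ix_i\le1$, then
\[
|F_b(x)-F_a(x)|\ \le\ \rho(a,b):=1-\min_i\frac{b_i}{a_i}\cdot\min_i\frac{a_i}{b_i}.
\]
\end{lem}

The proof, in Part A, splits $b$ into a multiple of $a$ and a nonnegative remainder. This splitting is familiar from Doeblin's minorization for Markov chains, and $-\log(1-\rho)$ is Hilbert's projective distance \citep{Birkhoff57}. No result from either subject is needed.

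\section{Asymptotic Theory}
\label{sec:asymptotic}

\subsection{Main Result}

In our notation, the assumptions of \citet{Qi19} are as follows.
\begin{enumerate}
\item There is a $K\in\mathbb N$ such that $|X|\le K$ almost surely.
\item $p(k)>0$ for $k=1,\dots,K$.
\item Every entry of $a_k$ is positive for $k=1,\dots,K$.
\end{enumerate}
Put $E^{(K)}=\bigcup_{k=0}^KS_k$. The trimmed regions are $D^\alpha=\{s\in E^{(K)}:D(s)\ge\alpha\}$ and $D_n^\alpha=\{s\in E^{(K)}:D_n(s)\ge\alpha\}$.

\begin{thm}[{\citealp[Theorem 3.1]{Qi19}}]\label{thm}
Under Assumptions 1--3, with probability one,
\[
\delta_n:=\sup_{s\in E^{(K)}}|D_n(s)-D(s)|\to0,
\]
and the following hold for every $\alpha\in(0,1]$.
\begin{enumerate}
\item For each $\epsilon>0$, $D_n^{\alpha+\epsilon}\subset D^\alpha\subset D_n^{\alpha-\epsilon}$ for all large $n$.
\item If $P(D=\alpha)=0$, then $D_n^\alpha\to D^\alpha$. That is, $\liminf_nD_n^\alpha$ and $\limsup_nD_n^\alpha$ coincide with $D^\alpha$ outside the null set $\{D=\alpha\}$, and $P(D_n^\alpha\,\triangle\,D^\alpha)\to0$.
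\end{enumerate}
\end{thm}

The proof is in Part B. The original statement does not name the mode of convergence in item 2. We have spelled it out, and the next example shows that neither exact set convergence nor Hausdorff convergence can be substituted.

\subsection{Illustration}

Take $[T_1,T_2]=[0,1]$ and $r=K=1$. Let $X$ be empty with probability $2/3$, and otherwise consist of one uniformly distributed event. All three assumptions hold. We have $D=1$ on $S_0$ and $D(s)=\sqrt{s_1(1-s_1)}$ on $S_1$. Thus $P(D=1/2)=0$, and $D^{1/2}$ consists of the empty realization and the point $s_1=1/2$.

Now $2N_{n,1}-N_{n,0}$ is a nondegenerate random walk with mean zero, so almost surely it is negative infinitely often. At those times $w_n(1)<1/2$, and by \eqref{eq:one} the region $D_n^{1/2}$ contains only the empty realization. Hence $\liminf_nD_n^{1/2}\ne D^{1/2}$, and Hausdorff convergence fails for every metric on $E^{(1)}$.

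\subsection{Extensions}

Since Lemma \ref{lem} is explicit, it also gives a rate.

\begin{cor}\label{cor:rate}
Under Assumptions 1--3, $\delta_n=O\big(\sqrt{\log\log n/n}\,\big)$ almost surely.
\end{cor}

Assumption 1 excludes Poisson processes, the basic examples for this depth. In fact none of the assumptions is needed for consistency.

\begin{cor}\label{cor:all}
For every law $P$ on $S$, the conclusions of Theorem \ref{thm} hold with $S$ in place of $E^{(K)}$.
\end{cor}

Both corollaries are proved in Part C.

\section{Summary}
\label{sec:summary}

We have derived the consistency theorem for the Dirichlet depth from the AM--GM inequality and the strong law of large numbers. The key bound holds on the whole simplex of inter-event times, boundary included, and has no constant depending on the number of events. Sampling enters the proof only through the limits $w_n(k)\to w(k)$ and $b_{n,k}\to a_k$. The theorem therefore holds for any other strongly consistent estimates of the weights and mean IETs. Like the original theorem, it does not address the time-rescaling version of the depth, where an intensity function has to be estimated.

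\section*{Supplementary Materials}

\subsection*{Part A. Proof of Lemma \ref{lem}}

Put $t=\min_i b_i/a_i$ and $t'=\min_i a_i/b_i$; both lie in $(0,1]$. The numbers $t,\ b_1-ta_1,\dots,b_m-ta_m$ are nonnegative and sum to one. AM--GM with these weights gives
\[
F_b(x)=\bigg[\prod_i\Big(\frac{x_i}{b_i}\Big)^{a_i}\bigg]^{t}\prod_i\Big(\frac{x_i}{b_i}\Big)^{b_i-ta_i}
\ \le\ \prod_i\Big(\frac{t\,x_i}{b_i}\Big)^{a_i}+\sum_i\Big(1-\frac{t\,a_i}{b_i}\Big)x_i .
\]
On the right, the product is at most $F_a(x)$ because $t/b_i\le1/a_i$, and the sum is at most $1-tt'$ because $a_i/b_i\ge t'$. So $F_b(x)-F_a(x)\le\rho(a,b)$. Now exchange $a$ and $b$. \qed

\subsection*{Part B. Proof of Theorem \ref{thm}}

{\bf Uniform convergence.} Apply the strong law to the bounded variables $\mathbf 1\{|X_j|=k\}$ and $x(X_j)\mathbf 1\{|X_j|=k\}$, and take ratios. With probability one, $w_n(k)\to w(k)$ and $b_{n,k}\to a_k$ for $k=0,\dots,K$. Fix such an outcome. The entries of $a_k$ are positive, so those of $b_{n,k}$ are positive for large $n$, and $\rho(a_k,b_{n,k})\to0$. On $S_k$,
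\begin{equation}\label{eq:split}\tag{B.1}
D_n-D=\big(w_n(k)^r-w(k)^r\big)F_{b_{n,k}}+w(k)^r\big(F_{b_{n,k}}-F_{a_k}\big).
\end{equation}
Hence \eqref{eq:one} and Lemma \ref{lem} give, for large $n$,
\begin{equation}\label{eq:bound}\tag{B.2}
\delta_n\le\max_{0\le k\le K}\Big\{|w_n(k)^r-w(k)^r|+\rho(a_k,b_{n,k})\Big\}\longrightarrow0 .
\end{equation}

\noindent{\bf Trimmed regions.} Item 1 holds as soon as $\delta_n\le\epsilon$. For item 2, if $s$ belongs to exactly one of $D_n^\alpha$ and $D^\alpha$, then $\alpha$ lies between $D_n(s)$ and $D(s)$. Therefore
\[
D_n^\alpha\,\triangle\,D^\alpha\subset\{|D-\alpha|\le\delta_n\}.
\]
Each $s$ with $D(s)\ne\alpha$ is outside the right side for all large $n$, which proves the claim about $\liminf$ and $\limsup$. By bounded convergence, the $P$-measure of the right side tends to $P(D=\alpha)=0$. \qed

\subsection*{Part C. Proofs of the Corollaries}

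{\bf Corollary \ref{cor:rate}.} Put $\eta_n=\sqrt{\log\log n/n}$. By the law of the iterated logarithm \citep{HW41}, the average of $n$ bounded i.i.d.\ variables is almost surely within $O(\eta_n)$ of its mean. Thus $w_n(k)-w(k)$ and $b_{n,k}-a_k$ are $O(\eta_n)$. The map $u\mapsto u^r$ is Lipschitz near any positive number, and if $w(0)=0$ then $w_n(0)=0$ almost surely. Also,
\[
\rho(a,b)\le(1-t)+(1-t')\le\max_i\frac{|a_i-b_i|}{a_i}+\max_i\frac{|a_i-b_i|}{b_i}.
\]
So every term in \eqref{eq:bound} is $O(\eta_n)$. \qed

\medskip\noindent
{\bf Corollary \ref{cor:all}.} All limits below hold almost surely. Let $\gamma_n(k)\in[0,1]$ be the supremum over $S_k$ of the absolute difference between the two conditional depths.

Suppose $p(k)>0$, so that $b_{n,k}\to a_k$. If the $i$th entry of $a_k$ is zero, then $x_i(X)=0$ almost surely on $\{|X|=k\}$, so the $i$th entry of $b_{n,k}$ is zero too. Delete all such coordinates. The remaining entries of $x(s)$ sum to at most one, so Lemma \ref{lem} applies and gives $\gamma_n(k)\to0$.

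The Glivenko--Cantelli theorem for the counts gives $\sup_k|p_n(k)-p(k)|\to0$. Since $\max_kp(k)>0$ and $u\mapsto u^r$ is uniformly continuous on $[0,1]$, it follows that $\sup_k|w_n(k)^r-w(k)^r|\to0$. For any $\eta\in(0,1)$, \eqref{eq:split} yields
\[
\sup_{s\in S}|D_n(s)-D(s)|\le\sup_k|w_n(k)^r-w(k)^r|+\eta+\max_{k:\,w(k)^r>\eta}\gamma_n(k).
\]
The last maximum is over a finite set because $\sum_kp(k)=1$. Let $n\to\infty$ and then $\eta\to0$ to obtain uniform convergence on $S$. The argument for trimmed regions in Part B uses nothing else. \qed

\end{document}
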